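# A SHORT CONVERGENCE PROOF FOR THE FLETCHER-REEVES AND POLAK-RIBIÈRE-POLYAK METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai showed that the Fletcher-Reeves (FR) and Polak-Ribière-Polyak (PRP) methods, with a simplified Armijo-type line search that allows negative stepsizes, satisfy $\liminf\|g_k\|=0$ for every smooth function that is bounded below and has a Lipschitz gradient near the initial level set. This note gives a short proof under the same assumptions. If the gradients stayed away from zero, one explicit positive quantity would eventually fall by a fixed amount at every iteration. No infinite series is used. The argument also yields Dai's theorem on the PRP method with the generalized Armijo line search when the function is, in addition, uniformly convex.

*Key words:* Unconstrained optimization, Conjugate gradient, Armijo-type line search, Potential function, Global convergence.

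## 1. Introduction

We are concerned with the problem

$$\min\ f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

for a smooth function $f$ with gradient $g$. Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, a conjugate gradient method generates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

The FR method [7] and the PRP method [13, 14] take for $\beta_k$, respectively,

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}, \tag{1.4}$$

the norm being Euclidean. A method stops if some $g_k$ vanishes, so we assume throughout that $g_k\ne0$ for all $k$. The aim is to prove

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

The usual proofs for the FR method bound the growth of $\|d_k\|$ and then contradict Zoutendijk's summability condition [18]; see [1, 5, 8] and, for vector optimization, the recent paper [11]. They work with descent directions and Wolfe-type line searches. The PRP method can fail even with exact line searches [15], but it converges with the line searches designed by Grippo and Lucidi [9] and by Zhou [17].

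Dai [4, Theorems 3.3 and 3.4] proved (1.5) for both methods under Assumption 2.1 below, with one simple backtracking rule, line search (A). His result needs no descent condition, no convexity and no bounded level set. His proof, the simplest earlier one known to us, splits the iterations into two classes and obtains a convergent series for each. It then derives two inequalities between partial sums, bounds $\|g_k\|$ by $O(\sqrt k)$, and applies a lemma on divergent series that goes back to [16].

We replace all of these steps by a one-step estimate. Suppose that $\|g_k\|\ge\tau>0$ for all $k$, and add a constant to $f$ so that $\lim f_k$ is a small positive number. We show that the positive quantity

$$f_{k+1}\left(\frac1{\tau^2}+\frac{\|d_k\|^2}{\|g_k\|^4}\right) \tag{1.6}$$

then decreases by at least a fixed amount for every large $k$, which is absurd.

The potential (1.6) is the contribution of this note, and the other ingredients are known. The recurrence for $\|d_k\|^2/\|g_k\|^4$ and the comparison of $\beta_k^{PRP}$ with $\beta_k^{FR}$ are taken from [4]. The class $|\beta_k|\le\beta_k^{FR}$ is due to Gilbert and Nocedal [8]. Lemma 2.2 is a local form of a textbook estimate [12]. Potential functions are a standard tool in convex optimization [2, 10], and the decrease of the objective is also used in [11], through an infinite product, to control the search directions. Everything we need is proved below.

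## 2. Preliminaries

Of the smoothness of $f$ away from the level set, we use only that $f$ is continuous on $\mathbb R^n$. The remaining hypotheses are those of [4].

**Assumption 2.1.** *On the level set $\mathcal L=\{x: f(x)\le f_1\}$, the infimum $f_{\inf}$ of $f$ is finite. On a neighborhood $\mathcal N$ of $\mathcal L$, the gradient exists and satisfies, for some $L>0$,*

$$\|g(x)-g(y)\|\le L\|x-y\|,\qquad x,y\in\mathcal N. \tag{2.1}$$

**Lemma 2.2.** *Let Assumption 2.1 hold and let $x\in\mathcal L$. If $g(x)^Ts+L\|s\|^2\le0$, then*

$$f(x+s)\le f(x)+g(x)^Ts+L\|s\|^2. \tag{2.2}$$

*In particular,*

$$\|g(x)\|^2\le4L\,(f(x)-f_{\inf}). \tag{2.3}$$

*Proof.* We may take $s\neq0$. Put $a=g(x)^Ts+L\|s\|^2\le 0$, and let $t$ minimize $\phi(t)=f(x+ts)-ta$ over $[0,1]$. Since $\phi(t)\le\phi(0)$, the point $x+ts$ lies in $\mathcal L$. If $t<1$, then (2.1) gives

$$\phi'(t)=[g(x+ts)-g(x)]^Ts-L\|s\|^2\le(t-1)L\|s\|^2<0,$$

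which contradicts minimality. So $t=1$, and $\phi(1)\le\phi(0)$ is (2.2). The choice $s=-g(x)/(2L)$ gives (2.3). ∎

The line search of the main theorem uses an acceptance test from [6]. We set $\operatorname{sign}(0)=0$.

**Line Search (A).** *Fix $\lambda\in(0,1)$ and $\delta>0$. Try $\alpha_k=\operatorname{sign}(-g_k^Td_k)\lambda^m$ for $m=0,1,2,\dots$, and accept the first value for which*

$$f(x_k+\alpha_kd_k)\le f_k-\delta\alpha_k^2\|d_k\|^2. \tag{2.4}$$

**Lemma 2.3.** *Under Assumption 2.1, line search (A) terminates for arbitrary directions $d_k$, and there is a constant $c>0$ such that, for all $k$,*

$$f_k-f_{k+1}\ge c\,\frac{(g_k^Td_k)^2}{\|g_k\|^2+\|d_k\|^2}. \tag{2.5}$$

*Proof.* By induction, $x_k\in\mathcal L$. Put $p=|g_k^Td_k|$. If $p=0$, then $\alpha_k=0$ and (2.5) is trivial. Otherwise, the $m$-th trial step $s$ has $g_k^Ts=-\lambda^mp$, so by (2.2) it is acceptable whenever $\lambda^m\le p/((L+\delta)\|d_k\|^2)$. Hence the search terminates, and with $\kappa=\lambda/(L+\delta)$ we have

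$$|\alpha_k|\ge\min\{1,\ \kappa p/\|d_k\|^2\}. \tag{2.6}$$

As $\|d_k\|\ge p/\|g_k\|$, it follows that $\|s_k\|\ge\min\{p/\|g_k\|,\ \kappa p/\|d_k\|\}$. Now (2.4) gives (2.5) with $c=\delta\min\{1,\kappa^2\}$. ∎

The second line search of [4], the generalized Armijo rule, plays no part in the main theorem. We need it for Theorem 3.4.

**Line Search (B).** *Fix $\lambda,\delta\in(0,1)$, and proceed as in (A) with (2.4) replaced by*

$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^Td_k. \tag{2.7}$$

**Lemma 2.4.** *Lemma 2.3 also holds for line search (B).*

*Proof.* Again $x_k\in\mathcal L$, and we may assume that $p=|g_k^Td_k|>0$. By (2.2), a trial step is acceptable whenever $\lambda^m\le(1-\delta)p/(L\|d_k\|^2)$. So the search terminates and (2.6) holds with $\kappa=\lambda(1-\delta)/L$. Since $f_k-f_{k+1}\ge\delta|\alpha_k|p$ and $p\le\|g_k\|^2+\|d_k\|^2$, we obtain (2.5) with $c=\delta\min\{1,\kappa\}$. ∎

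## 3. Main Results

The following lemma contains the potential argument.

**Lemma 3.1.** *Let Assumption 2.1 hold. If a method (1.2)–(1.3) satisfies (2.5) for some $c>0$ and all $k$, and $|\beta_k|\le\beta_k^{FR}$ for all large $k$, then $\liminf\|g_k\|=0$.*

*Proof.* By (2.5), $f_k$ decreases to a finite limit, and by (2.3) the gradients are bounded. So if the conclusion fails, there are constants $\tau$ and $\Gamma$ with

$$0<\tau\le\|g_k\|\le\Gamma\qquad\text{for all }k.$$

Adding a constant to $f$ affects none of the hypotheses, so we may assume that $\lim f_k=c\tau^2/4$. Define

$$w_k=\frac1{\tau^2}+\frac{\|d_k\|^2}{\|g_k\|^4},\qquad r_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad q_k=\frac{f_k}{\|g_k\|^2}.$$

For all large $k$ we have $c\tau^2/4\le f_k\le c\tau^2/2$, and thus

$$\frac{c\tau^2}{4\Gamma^2}\le q_k\le\frac c2. \tag{3.1}$$

Since $w_k\ge(\|g_k\|^2+\|d_k\|^2)/\|g_k\|^4$, inequality (2.5) gives

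$$(f_k-f_{k+1})\,w_k\ge c\,r_k^2. \tag{3.2}$$

By (1.3), $\|d_k+g_k\|^2\le(\beta_k^{FR})^2\|d_{k-1}\|^2$ for large $k$. Expanding the left side and dividing by $\|g_k\|^4$, we get

$$w_k-w_{k-1}\le\frac{2r_k-1}{\|g_k\|^2}. \tag{3.3}$$

Combining (3.1)–(3.3) with the inequality $2r-1-2r^2\le-\frac12$, we find that for all large $k$,

$$
\begin{aligned}
f_{k+1}w_k-f_kw_{k-1}&=f_k(w_k-w_{k-1})-(f_k-f_{k+1})w_k\\
&\le q_k(2r_k-1)-c\,r_k^2\\
&\le q_k(2r_k-1-2r_k^2)\ \le\ -\frac{c\tau^2}{8\Gamma^2}.
\end{aligned}
\tag{3.4}
$$

This is impossible, because $f_{k+1}w_k>0$ for every $k$. ∎

The two parts of Dai's main theorem follow.

**Theorem 3.2** ([4, Theorem 3.3]). *Under Assumption 2.1, the FR method with line search (A) satisfies $\liminf\|g_k\|=0$.*

*Proof.* Apply Lemmas 2.3 and 3.1. ∎

**Theorem 3.3** ([4, Theorem 3.4]). *Under Assumption 2.1, the PRP method with line search (A) satisfies $\liminf\|g_k\|=0$.*

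*Proof.* Inequality (2.5) holds by Lemma 2.3, and $s_k\to0$ because $\delta\|s_k\|^2\le f_k-f_{k+1}\to0$. If $\|g_k\|\ge\tau>0$ for all $k$, then $L\|s_{k-1}\|\le\|g_k\|$ for large $k$, and so

$$|\beta_k^{PRP}|\le\frac{\|g_k\|\,L\|s_{k-1}\|}{\|g_{k-1}\|^2}\le\beta_k^{FR}.$$

Lemma 3.1 then gives a contradiction. ∎

This completes the proof of the main theorem. The last argument used the line search only through (2.5) and $s_k\to0$, so it also gives the remaining theorem of [4], on uniformly convex functions. The constant $\eta$ below is printed there as $\eta\ge0$, but uniform convexity and the proof given there both require $\eta>0$.

**Theorem 3.4** ([4, Theorem 3.5]). *Let Assumption 2.1 hold, and suppose that for some $\eta>0$,*

$$[g(y)-g(x)]^T(y-x)\ge\eta\|y-x\|^2,\qquad x,y\in\mathcal L. \tag{3.5}$$

*Then the PRP method with line search (B) satisfies $\lim\|g_k\|=0$, and $x_k$ tends to the unique minimizer of $f$.*

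*Proof.* The set $\mathcal L$ is convex. Otherwise there would be distinct points $x,y$ with $f(x)=f(y)=f_1$ and $f>f_1$ on the open segment between them. This would give $g(x)^T(y-x)\ge0\ge g(y)^T(y-x)$, contrary to (3.5). We may therefore integrate (3.5) along segments, obtaining for $x,y\in\mathcal L$

$$f(y)-f(x)\ge g(x)^T(y-x)+\frac\eta2\|y-x\|^2\ge-\frac{\|g(x)\|^2}{2\eta}. \tag{3.6}$$

The first inequality and (2.7) give

$$\frac\eta2\|s_k\|^2\le-g_k^Ts_k\le\frac{f_k-f_{k+1}}{\delta}\to0.$$

With Lemma 2.4, the proof of Theorem 3.3 now yields $\liminf\|g_k\|=0$. By (3.6), $f_k-f_{\inf}\le\|g_k\|^2/(2\eta)$, so the monotone sequence $f_k$ tends to $f_{\inf}$. Then (2.3) shows that $g_k\to0$.

Finally, (3.5) gives $\eta\|x_k-x_j\|\le\|g_k-g_j\|$, so $x_k$ converges. Its limit minimizes $f$ by continuity, and (3.5) allows only one stationary point in $\mathcal L$. ∎

## 4. Discussion

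The main theorem rests on Lemmas 2.2, 2.3 and 3.1. The reason the proof is short can be read from (3.2) and (3.3). The weight $w_k$ can grow at most linearly in $r_k$, while the decrease of $f$, multiplied by $w_k$, is at least quadratic in $r_k$. Once $f_k$ is small, the quadratic term absorbs the linear one, and half of the constant $-1$ in (3.3) survives. The sign of $r_k$ is irrelevant, so uphill, orthogonal and zero directions need no separate treatment in Lemma 3.1. The term $\|g_k\|^2$ in the denominator of (2.5) lets one inequality cover both unit and reduced stepsizes.

Lemma 3.1 applies to any stepsize rule that guarantees (2.5). For example, together with Lemma 2.4 it gives (1.5) for the FR method with line search (B) under Assumption 2.1 alone; see [3] for earlier work on the FR method with generalized line searches. For general functions our conclusion, like that of [4], concerns the lower limit of $\|g_k\|$, and we make no claim about convergence of the whole sequence.

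## References

[1] M. Al-Baali, Descent property and global convergence of the Fletcher-Reeves method with inexact line search, *IMA J. Numer. Anal.*, **5** (1985), 121-124.

[2] N. Bansal, A. Gupta, Potential-function proofs for first-order methods, arXiv:1712.04581, 2017.

[3] Y.H. Dai, Further insight into the convergence of the Fletcher-Reeves method, *Sci. China Ser. A*, **42** (1999), 905-916.

[4] Y.H. Dai, Convergence of nonlinear conjugate gradient methods, *J. Comput. Math.*, **19**:5 (2001), 539-548.

[5] Y.H. Dai, J. Han, G. Liu, D. Sun, H. Yin, Y. Yuan, Convergence properties of nonlinear conjugate gradient methods, *SIAM J. Optim.*, **10**:2 (1999), 345-358.

[6] R. De Leone, M. Gaudioso, L. Grippo, Stopping criteria for linesearch methods without derivatives, *Math. Programming*, **30** (1984), 285-300.

[7] R. Fletcher, C. Reeves, Function minimization by conjugate gradients, *Comput. J.*, **7** (1964), 149-154.

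[8] J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2**:1 (1992), 21-42.

[9] L. Grippo, S. Lucidi, A globally convergent version of the Polak-Ribière conjugate gradient method, *Math. Programming*, **78** (1997), 375-391.

[10] S. Karimi, S. Vavasis, A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent, arXiv:1712.09498, 2017.

[11] L.R. Lucambio Pérez, L.F. Prudente, On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617, 2026.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[13] E. Polak, G. Ribière, Note sur la convergence de méthodes de directions conjuguées, *Rev. Française Informat. Recherche Opérationnelle*, **3**:16 (1969), 35-43.

[14] B.T. Polyak, The conjugate gradient method in extremal problems, *USSR Comput. Math. Math. Phys.*, **9** (1969), 94-112.

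[15] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: Lecture Notes in Mathematics 1066, Springer, Berlin, 1984, 122-141.

[16] D. Pu, W. Yu, On the convergence property of the DFP algorithm, *Ann. Oper. Res.*, **24** (1990), 175-184.

[17] W. Zhou, A short note on the global convergence of the unmodified PRP method, Optimization Online, September 2011.

[18] G. Zoutendijk, Nonlinear programming, computational methods, in: *Integer and Nonlinear Programming* (J. Abadie, ed.), North-Holland, Amsterdam, 1970, 37-86.
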